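# A Short Proof that Learning Coefficients of Two-Dimensional Polynomial Models Are Exactly Computable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sergeant-Perthuis, Tsigaridas and Tsukahara showed that the real log canonical threshold (RLCT) of a polynomial $f\in\mathbb Q[x,y]$ of bidegree $(d_x,d_y)$ can be read from a Newton polygon after a rational change of variable of degree less than $(d_y+\frac12)d_x$. This gives an exact algorithm for learning coefficients of two-parameter models. We give a short proof that starts from the integral defining the RLCT. The stopping rule comes from a divisibility argument and two columns of a Sylvester matrix. We obtain the degree bound $(d_y-\frac12)d_x$, show that it is tight up to a constant, and save a factor $d_y$ in the bit complexity.

## 1 Introduction

**Learning coefficients:** In a singular statistical model, the coefficient of $\log N$ in the Bayesian free energy is the RLCT of the Kullback–Leibler divergence [Wat09]. When the divergence is locally comparable to a polynomial, finding this coefficient is a problem in computer algebra.

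**Two-parameter models:** In the plane, Varchenko's iteration applies substitutions $y\mapsto y+bx^p$ until the Newton polygon displays the RLCT. It may run forever. The main result of Sergeant-Perthuis, Tsigaridas and Tsukahara [STT26, Theorems 2.11, 2.12 and 3.1] is that it can be stopped at an explicit degree and still give the exact answer.

**Contribution:** We reprove this result (Theorems 2.6 and 3.1) by asking, at each step, whether $b$ is a simple root of the facet polynomial of the *square-free part* of $f$.

- If it is simple, a power of an irreducible polynomial divides $f$ and determines the RLCT at once. There is no infinite branch to follow.
- If it is multiple, a resultant of degree at most $(2d_y-1)d_x$ vanishes to order greater than $2p$. So $p$ is small.

The argument uses no Puiseux series, no root separation inequality and no existence theorem for normalizing coordinates. We also prove the one analytic estimate it needs. Puiseux series appear only afterwards, to restate the result in the terms of [STT26] (Corollary 2.7) and to bound bit sizes.

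**Notation.** Throughout, $f\in\mathbb Q[x,y]$ is nonzero, $f(0,0)=0$, and $g$ is the product of the distinct irreducible factors of $f$. We put $d_x=\deg_xf$, $d_y=\deg_yf$ and
$$B=(d_y-\tfrac12)\,d_x .$$
For $S\in x\mathbb Q[x]$ we write $f_S(x,y)=f(x,y+S(x))$, and likewise $g_S$. The order of vanishing in $x$ is $\operatorname{ord}$.

### 1.1 Background

We use the analytic definition of the RLCT, as in [Col18] and [STT26, Appendix B].

**Definition 1.1 (Real log canonical threshold).** The number $\lambda(f)=\operatorname{RLCT}_0(f)$ is the supremum of the $s\ge0$ for which $|f|^{-s}$ is integrable near the origin of $\mathbb R^2$.

The map $(x,y)\mapsto(x,y+S(x))$ preserves area and fixes the origin, so $\lambda(f_S)=\lambda(f)$. Exchanging $x$ and $y$ also preserves $\lambda$.

### 1.2 Prior Work

The iteration is due to Varchenko [Var76]. Phong, Stein and Sturm [PSS99], Ikromov and Müller [IM11] and Collins [Col18] analyze it through clusters of Puiseux roots. Paemurru [Pae24] discusses it as an algorithm over $\mathbb C$. Fraser and Wright [FW19, Theorem 4.1 and Proposition 4.4] show that some rational polynomial shift suffices, with no degree bound in their statement.

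The closest work is [STT26], which has the only proof of the effective statement that we know. It cites [Col18] for the analytic input, studies the singular part of a normalizing Puiseux root, and bounds its degree by a root separation inequality. The idea of using the degree of the discriminant comes from that paper.

Our two preliminary lemmas are known in substance. Lemma 2.3 is a real version of the weighted leading term principle [Kol97, Section 8]. Related estimates appear in [Gre10] and, $p$-adically, in [FW19, Theorem 4.3]. We prove it by the dyadic rescaling that is standard in harmonic analysis. Lemma 2.4 is the majority argument of [IM11, Corollary 2.3] and [FW19, Lemma 4.2]. The simplification comes from applying Lemma 2.3 *before* normalization is reached and matching it with Lemma 2.5.

## 2 Theoretical results

### 2.1 Preliminaries: Initial Forms and RLCTs

For $t>0$, give $x^\alpha y^\beta$ the weight $\alpha+t\beta$. Let $w_t(f)$ be the least weight of a term of $f$, and let the *initial form* $\operatorname{in}_tf$ be the sum of the terms of that weight. The initial form of a product is the product of the initial forms. If $p$ is a positive integer and $S=bx^p+(\text{higher terms})$, then
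$$w_p(f_S)=w_p(f),\qquad \operatorname{in}_pf_S=(\operatorname{in}_pf)(x,y+bx^p).\tag{1}$$

**Definition 2.1 (Newton distance and main face).** The Newton polygon $\mathcal N(f)$ is the convex hull of the quadrants $(\alpha,\beta)+\mathbb R_{\ge0}^2$, over the exponents $(\alpha,\beta)$ of $f$. The diagonal meets its boundary at a point $(\delta_f,\delta_f)$. The *main face* is the smallest face containing this point. It is a vertex, a compact edge or a half-line.

We have
$$\delta_f=\sup_{t>0}\frac{w_t(f)}{1+t}.\tag{2}$$
Indeed, $w_t(f)\le(1+t)\delta_f$ because $(\delta_f,\delta_f)\in\mathcal N(f)$. If the main face is compact, a supporting line gives equality. Otherwise the supremum is approached as $t\to0$ or $t\to\infty$.

**Definition 2.2 (Normalization).** If the main face is a compact edge, write its slope as $-1/p$, put $p_f=p$, and call $F(z)=(\operatorname{in}_{p}f)(1,z)$ the *facet polynomial*. Let $m_f$ be the largest multiplicity of a nonzero complex root of $F$. For any other main face put $m_f=0$. We call $f$ *normalized* if $m_f\le\delta_f$.

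In [STT26] the inequality is imposed on every facet, but it holds automatically away from the main face. Multiplicities on a compact edge are at most its height and its width, and one of these is at most $\delta_f$. The multiplicities assigned there to half-lines are the exponents of the powers of $x$ and $y$ dividing $f$, which are also at most $\delta_f$.

The next two lemmas are proved in Appendix A.

**Lemma 2.3 (Two-sided bound).** *Whether or not $f$ is normalized,*
$$\frac1{\max(\delta_f,m_f)}\le\lambda(f)\le\frac1{\delta_f}.$$

**Lemma 2.4 (One step).** *Suppose that $f$ is not normalized and $p=p_f\ge1$.*

1. *We have $\deg F\le2\delta_f$, and $F$ has a unique root $b$ of multiplicity $m_f$. Moreover $b\in\mathbb Q\setminus\{0\}$ and $p\in\mathbb Z$.*
2. *If $S\in x\mathbb Q[x]$ has lowest term $bx^p$, then $\delta_{f_S}\ge\delta_f$, and either $f_S$ is normalized or $p_{f_S}>p$.*

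We call $(b,p,m_f)$ the *data* of $f$. If $f$ is not normalized and $p_f<1$, we first exchange $x$ and $y$, which replaces $p_f$ by $1/p_f$. As in [STT26], we assume from now on that this has been done. Since $B<d_xd_y$, our degree bound implies theirs in either order of the variables. We also assume $d_x,d_y\ge1$, since a polynomial in one variable is already normalized.

### 2.2 Main Results

The following lemma is the whole termination argument.

**Lemma 2.5 (Simple root or small exponent).** *Let $S\in x\mathbb Q[x]$ and let $p$ be a positive integer. Let $b\in\mathbb Q$ be a root of $(\operatorname{in}_pf_S)(1,z)$ of multiplicity $m\ge1$, and let $e$ be its multiplicity in $(\operatorname{in}_pg_S)(1,z)$. Then $e\ge1$, and:*

1. *if $e=1$, then $\lambda(f)\le1/m$;*
2. *if $e\ge2$, then $p<B$.*

*Proof.* Up to constants, $f_S=\prod_jq_j^{\mu_j}$ and $g_S=\prod_jq_j$, with distinct irreducible $q_j\in\mathbb Q[x,y]$. Let $e_j$ be the multiplicity of $b$ in $(\operatorname{in}_pq_j)(1,z)$. Then $m=\sum\mu_je_j$ and $e=\sum e_j$, so $e\ge1$.

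(1) Exactly one factor $q=q_j$ has $e_j\neq0$. For this factor $\mu_j=m$, so $q^m$ divides $f_S$. The initial form of $q$ is not constant, so $q(0,0)=0$.

It follows that $1/|q|$ is not integrable near the origin: either $\nabla q(0,0)\ne0$ and $q$ is a local coordinate, or $|q|\le C(x^2+y^2)$. Since $|f_S|^{-1/m}\ge c/|q|$ near the origin for some $c>0$, we get $\lambda(f)\le1/m$.

(2) Write $G=g_{S+bx^p}=\sum_ja_j(x)y^j$. By (1), $y^2$ divides $\operatorname{in}_pG$. So $w_p(G)\ge2p$, and every term of $a_0+a_1y$ has weight greater than $w_p(G)$. Hence
$$\operatorname{ord}a_0>2p,\qquad\operatorname{ord}a_1>p.$$
In the Sylvester matrix of $G$ and $\partial_yG$, take the two columns holding the coefficients of $y^0$ and $y^1$. Their nonzero rows are among
$$(a_0,\ a_1),\qquad(0,\ a_0),\qquad(a_1,\ 2a_2),\qquad(0,\ a_1).$$
Every $2\times2$ minor of these columns lies in the ideal $(a_0,a_1^2)$. By Laplace expansion, so does $R=\operatorname{res}_y(G,\partial_yG)$. Thus $\operatorname{ord}R>2p$.

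Resultants are invariant under translation of $y$, so $R=\operatorname{res}_y(g,\partial_yg)$. This is nonzero because $g$ is square-free. It is a determinant of size at most $2d_y-1$ whose entries have degree at most $d_x$. Therefore $2p<\deg R\le2B$. ∎

Varchenko's iteration starts with $P_0=0$ and sets $f^{(i)}=f_{P_i}$. If $f^{(i)}$ is not normalized and has data $(b_i,p_i,m_i)$, it continues with
$$P_{i+1}=P_i+b_ix^{p_i}.$$
By Lemma 2.4, each step is uniquely determined, the $b_i$ are rational, and $p_0<p_1<\cdots$ are positive integers. Call step $i$ *simple* if $b_i$ is a simple root of $(\operatorname{in}_{p_i}g_{P_i})(1,z)$.

**Theorem 2.6.** *At every stage $i$ of the iteration, one of the following holds.*

1. *$f^{(i)}$ is normalized, and $\lambda(f)=1/\delta_{f^{(i)}}$.*
2. *Step $i$ is simple, and $\lambda(f)=1/m_i$.*
3. *Step $i$ is not simple, and $p_i<B$.*

*In particular, there is a first stage $k$ at which (1) or (2) holds. It satisfies $k<B$, and $P_k\in\mathbb Q[x]$ has degree less than $B$.*

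*Proof.* If $f^{(i)}$ is normalized, the two bounds of Lemma 2.3 coincide. Otherwise that lemma gives $\lambda(f)\ge1/m_i$. Lemma 2.5 gives the reverse inequality for a simple step, and $p_i<B$ for any other step. The last assertion follows because the $p_i$ are increasing positive integers. ∎

For unnormalized $f$, the result of [STT26] is phrased through a normalizing power series $P_f$ and its finite part $P_f^{\mathrm{fin}}$. Both are defined by Puiseux roots. The algorithm needs neither, but the same three lemmas give that formulation too. Appendix B recalls the definitions and makes the translation.

**Corollary 2.7.** *The series $P_f$ is unique and lies in $\mathbb Q[[x]]$. Its finite part $S=P_f^{\mathrm{fin}}$ has degree less than $B$. If $f_S$ is normalized, then $\lambda(f)=1/\delta_{f_S}$. Otherwise $m_{f_S}>\delta_f$ and $\lambda(f)=1/m_{f_S}$.*

## 3 An exact algorithm for the local RLCT

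The following is the algorithm of [STT26] with an earlier exit. It never computes $g$.

> **Algorithm 1.** *Input:* $f$ as above. *Output:* $\lambda(f)$.
>
> 1. Set $B\leftarrow(d_y-\frac12)d_x$.
> 2. If $f$ is normalized, return $1/\delta_f$.
> 3. Compute the data $(b,p,m)$ of $f$. If $p\ge B$, return $1/m$.
> 4. Set $f\leftarrow f(x,y+bx^p)$ and go to line 2.

Lines 2 and 3 need only the Newton polygon and a square-free factorization of $F$. By Lemma 2.4, the factor of multiplicity $m$ is $z-b$.

**Theorem 3.1 (Correctness).** *Algorithm 1 returns $\lambda(f)$ after fewer than $B$ substitutions.*

*Proof.* The exponents used in line 4 are increasing positive integers below $B$. A return in line 2 is case (1) of Theorem 2.6. At a return in line 3, cases (1) and (3) are excluded, so case (2) holds. ∎

This also proves that the original algorithm of [STT26] is correct. It runs the same iteration, and returns $1/m_i$ only at an unnormalized stage with $p_i>(d_y+\frac12)d_x$.

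**Theorem 3.2 (Complexity).** *Algorithm 1 uses $\tilde O(d_x^2d_y^4)$ operations in $\mathbb Q$. If $f$ has integer coefficients of bit size at most $\tau$, it uses $\tilde O\big(d_x^3d_y^7(\tau+d_x+d_y)\big)$ bit operations.*

The first bound matches [STT26, Theorem 3.3]. The second has $d_y^7$ where [STT26, Theorem 3.4] has $d_y^8$. The proof is in Appendix C.

## 4 Examples

**An infinite iteration.** Let $f=((1-x)y-x^a)^2$ with $a\ge1$. The iteration produces $x^a+x^{a+1}+\cdots$ and never reaches a normalized polynomial. But $\operatorname{in}_ag=y-x^a$, so the first step is simple and $\lambda(f)=1/2$.

**A long finite iteration.** Now let $f=((1-x)y-x^a)^2+y^{2c}$ with $c\ge2$, so that $d_x=2a$ and $d_y=2c$. For $a\le p\le ac$ and $S=\sum_{a\le j<p}x^j$,
$$f_S=((1-x)y-x^p)^2+(y+S)^{2c}.$$
If $p<ac$, then $\operatorname{in}_pf_S=(y-x^p)^2$ and $\delta_{f_S}=2p/(1+p)<2$, so the data are $(1,p,2)$. If $p=ac$, the facet polynomial is $(z-1)^2+1$ and $f_S$ is normalized.

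Hence $\lambda(f)=(1+ac)/(2ac)$. This differs from $1/2$, so no step was simple. In Theorem 2.6 we therefore have $k=a(c-1)$ and $\deg P_k=d_xd_y/4-1$.

## 5 Discussion

**Tightness:** The second example shows that the bounds on the degree and on the number of steps are sharp up to a constant, a question raised in [STT26, Section 5]. Contact of quadratic order is familiar from the study of $A_k$ singularities on curves of given degree [GN99].

**Other coefficient fields:** The proofs of Theorems 2.6 and 3.1 hold unchanged over any subfield of $\mathbb R$. They therefore apply at the real algebraic singular points that arise when computing a global RLCT.

## Appendix A. Deferred Proofs of the Preliminary Lemmas

### A.1 Proof of Lemma 2.3

For $t>0$ and $0<r\le1$, put $w=w_t(f)$ and $W_r=[-r,r]\times[-r^t,r^t]$.

**Upper bound.** On $W_r$ we have $|f|\le Cr^w$, so $\int_{W_r}|f|^{-s}\ge c\,r^{1+t-sw}$. If $|f|^{-s}$ is integrable near the origin, letting $r\to0$ gives $sw\le1+t$. This holds for every $t$, so $s\delta_f\le1$ by (2).

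**Lower bound.** Let $M=\max(\delta_f,m_f)$ and $0<s<1/M$. Choose $t$ so that $u_0=\operatorname{in}_tf$ consists of the terms on the main face, or of the term at its endpoint if that face is a half-line. The least exponent of $x$ in $u_0$ and the least exponent of $y$ in $u_0$ are then both at most $\delta_f$.

At each real point $(x_0,y_0)\ne(0,0)$, the form $u_0$ vanishes to order at most $M$ along the vertical or the horizontal line:

- If $x_0\ne0$, then $u_0(x_0,y)=x_0^w\,u_0(1,y/x_0^t)$, where powers are taken with a fixed complex logarithm of $x_0$. The order at $y_0$ is at most $m_f$ if $y_0\ne0$, and at most $\delta_f$ if $y_0=0$.
- If $x_0=0$, then $u_0(x,y_0)$ has order at most $\delta_f$ at $x=0$, since distinct terms of $u_0$ have distinct exponents of $x$.

We now use a fact in one variable. Suppose that a polynomial $v_0$ vanishes to order $k\le M$ at a real point. Take a closed disc $D$ about that point containing no other zero. By Rouché's theorem, every polynomial $v$ close enough to $v_0$ on $D$ has exactly $k$ zeros $\rho_1,\dots,\rho_k$ there. The minimum modulus principle, applied to $v/\prod_j(z-\rho_j)$, gives $|v(z)|\ge c\prod_j|z-\rho_j|$ on $D$, with $c>0$ independent of $v$. For real $z\in D$ we obtain
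$$|v(z)|^{-s}\le C\Big(1+\sum_j|z-\operatorname{Re}\rho_j|^{-ks}\Big).$$
Since $ks<1$, the integrals $\int_{D\cap\mathbb R}|v|^{-s}$ are uniformly bounded.

The polynomials $u_r(x,y)=r^{-w}f(rx,r^ty)$ tend to $u_0$ coefficientwise as $r\to0$. Apply the one-variable fact to their restrictions to nearby parallel lines. By Fubini's theorem, every point other than the origin has a neighborhood on which $\int|u_r|^{-s}$ stays bounded as $r\to0$. Finitely many of these neighborhoods cover the closure of $W_1\setminus W_{1/2}$. So for small $r$,
$$\int_{W_r\setminus W_{r/2}}|f|^{-s}=r^{1+t-sw}\int_{W_1\setminus W_{1/2}}|u_r|^{-s}\le C\,r^{1+t-sw}.$$
The exponent is positive, because $sw\le s\delta_f(1+t)<1+t$. Summing over small $r=2^{-j}$ shows that $|f|^{-s}$ is integrable near the origin. ∎

### A.2 Proof of Lemma 2.4

Write $\delta=\delta_f$ and $m=m_f>\delta$.

(1) Since $p\deg F\le w_p(f)=(1+p)\delta\le2p\delta$, we have $\deg F\le2\delta<2m$. So only one root $b$ has multiplicity $m$, and it is nonzero by the definition of $m$. Its Galois conjugates have the same multiplicity, so $b\in\mathbb Q$.

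Let $n$ be the denominator of $p$ and $\zeta$ a primitive $n$-th root of unity. The exponents in $F$ are congruent modulo $n$, so $\zeta b$ also has multiplicity $m$. Hence $\zeta=1$ and $n=1$.

(2) Equations (1) and (2) give $\delta_{f_S}\ge w_p(f)/(1+p)=\delta$. By (1), the term of $\operatorname{in}_pf_S$ of least degree in $y$ has exponent $(\alpha,m)$, where
$$\alpha+pm=(1+p)\delta<(1+p)m.$$
Thus $\alpha<m$, and the vertex $(\alpha,m)$ of $\mathcal N(f_S)$ lies strictly above the diagonal. The main face lies to its right. It is therefore a half-line, or an edge of slope $-1/p'$ with $p'>p$. ∎

## Appendix B. Deferred Proof of Corollary 2.7

Puiseux's theorem states that the field of Puiseux series in $x$ over $\bar{\mathbb Q}$ is algebraically closed. Up to factors in $\mathbb Q[x]$, we can thus write $f=\prod(y-\phi_j)^{\mu_j}$ and $g=\prod(y-\phi_j)$, with distinct *roots* $\phi_j$. Taking initial forms factor by factor shows, in the notation of Lemma 2.5:

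> $(\ast)$ The roots $\phi$ with $\operatorname{ord}(\phi-S-bx^p)>p$ number $m$ when counted with multiplicity, and $e$ when counted without.

A root $\phi$ *extends* a nonzero polynomial $T\in x\bar{\mathbb Q}[x]$ if $\operatorname{ord}(\phi-T)>\deg T$. Let $f$ be unnormalized, with data $(b_0,p_0,m_0)$. Call $T$ *heavy* if its lowest term is $b_0x^{p_0}$ and more than $\delta_f$ roots, counted with multiplicity, extend it.

The series $P_f$ of [STT26, Appendix E], following [PSS99], is the longest power series whose nonzero truncations are all heavy. (With our sign convention, the substitution is $y\mapsto y+P_f$.) If $P_f$ is a root, its finite part $S$ is its longest truncation extended by another root, or $0$ if there is none. Otherwise $S=P_f$.

**Uniqueness and rationality.** By $(\ast)$ and Lemma 2.4, exactly $m_0\le2\delta_f$ roots extend $b_0x^{p_0}$, counted with multiplicity. Any two sets of these roots of total multiplicity above $\delta_f$ therefore meet. So any two heavy polynomials are truncations of a common root, and $P_f$ is unique. Galois conjugation preserves heaviness and degree, so it fixes each heavy polynomial. Hence $P_f\in\mathbb Q[[x]]$.

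**Degree.** Suppose $S\ne0$. We claim that two distinct roots extend $S$. If $P_f$ is a root, this holds by definition. If not, $P_f$ is a polynomial, since otherwise one root would extend infinitely many of its truncations and so equal it. If only one root $\phi$ extended $P_f$, it would be fixed by all substitutions $x^{1/n}\mapsto\zeta x^{1/n}$ with $\zeta^n=1$. It would then be a power series with heavy truncations, forcing $P_f=\phi$, a contradiction.

Now apply $(\ast)$ and Lemma 2.5(2), taking $bx^p$ to be the last term of $S$ and the earlier terms as the shift. This gives $\deg S<B$.

**Value.** If $f_S$ is normalized, Lemma 2.3 applies. Otherwise let $(b,p,m)$ be its data. By Lemma 2.4, $m>\delta_{f_S}\ge\delta_f$, and $p>p_0$ unless $S=0$. So the $m$ roots in $(\ast)$ all extend $b_0x^{p_0}$. If $S\ne0$, one of them, $\phi$, also extends the heavy polynomial $S$, whence $p=\operatorname{ord}(\phi-S)>\deg S$.

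Thus $S+bx^p$ is heavy, and is a truncation of $P_f$ longer than $S$. By the definition of $S$, the series $P_f$ is then a root, and no other root extends $S+bx^p$. So $e=1$ by $(\ast)$. Lemmas 2.3 and 2.5(1) give $\lambda(f)=1/m$. ∎

## Appendix C. Deferred Proof of the Complexity Bounds

Let $\|\cdot\|$ be the sum of the absolute values of the coefficients, which is submultiplicative. Put $\sigma=\tau+d_x+d_y$. We use the following standard facts.

- A divisor $g$ of $f$ in $\mathbb Z[x,y]$ satisfies $\|g\|\le2^{d_x+d_y}\|f\|$ [Mah62].
- In one variable and degree $n$, multiplication and square-free factorization take $\tilde O(n)$ field operations. For integer coefficients of bit size $L\ge n$, multiplication takes $\tilde O(nL)$ bit operations. Square-free factorization takes $\tilde O(n^3L)$, by Yun's algorithm with subresultant gcds [GG13].

The next lemma replaces the quantitative Eisenstein theorem cited in [STT26]. It combines two classical devices, implicit differentiation and the $u$-resultant.

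**Lemma C.1.** *Let $f\in\mathbb Z[x,y]$, and let $P=P_i\ne0$ have degree $D<B$. There is a positive integer $V$ such that $VP\in\mathbb Z[x]$, and both $V$ and the coefficients of $VP$ have bit size $O(Dd_y\sigma)$.*

*Proof.* Take $g$ primitive in $\mathbb Z[x,y]$, so that $\log\|g\|=O(\sigma)$. Write $g_x,g_y$ for its partial derivatives, and let $\partial=g_y\partial_x-g_x\partial_y$. Define
$$Q_0=y,\qquad Q_{k+1}=g_y\,\partial Q_k-2k\,Q_k\,\partial g_y .$$
By induction, the $k$-th derivative of any root $\phi$ is $\phi^{(k)}=Q_k(x,\phi)/g_y(x,\phi)^{2k}$. For $k\le D$, the recursion also gives $\deg_xQ_k=O(Dd_x)$, $\deg_yQ_k=O(Dd_y)$ and $\|Q_k\|\le2^{O(D\sigma)}$.

With new variables $u=(u_0,\dots,u_D)$, form
$$R(x,u)=\operatorname{res}_y\Big(g,\ u_0g_y^{2D}+\sum_{k=1}^Du_kQ_kg_y^{2D-2k}\Big)=c(x)\prod_\phi\Big(u_0+\sum_{k=1}^Du_k\phi^{(k)}\Big),$$
where $c\ne0$. The norm of a determinant is at most the product of its row sums of norms. Hence $R\in\mathbb Z[x,u]$ satisfies $\log\|R\|=O(Dd_y\sigma)$.

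Let $R_0\in\mathbb Z[u]$ be the coefficient of the lowest power of $x$ in $R$. It is the product of the lowest coefficients of the factors. By $(\ast)$, some root extends $P$, and the lowest coefficient of its factor is
$$\ell=u_0+\sum_{k=1}^DP^{(k)}(0)\,u_k .$$
Let $V_0$ be the least common denominator of $\ell$. By Gauss's lemma, $V_0\ell$ divides $R_0$ in $\mathbb Z[u]$. Each nonzero coefficient of the linear form $V_0\ell$ is its leading coefficient in some lexicographic order. It therefore divides a nonzero coefficient of $R_0$. Take $V=D!\,V_0$. ∎

*Proof of Theorem 3.2.* There are $O(d_xd_y)$ rounds. Each iterate has $O(d_xd_y^3)$ coefficients, which are scanned once to find its Newton polygon.

When a substitution with exponent $p<B$ is made, every term has integer weight at most $d_x+pd_y=O(d_xd_y^2)$. On the terms of each weight, the substitution acts as a Taylor shift $v(z)\mapsto v(z+b)$ in degree at most $d_y$. For $v=\sum v_kz^k$, this shift is a single polynomial product, since
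$$j!\,[z^j]\,v(z+b)=\sum_{k\ge j}(k!\,v_k)\,\frac{b^{k-j}}{(k-j)!}.$$
A round thus costs $\tilde O(d_xd_y^3)$ operations, including the square-free factorization. The total is $\tilde O(d_x^2d_y^4)$.

By Lemma C.1, $V^{d_y}f^{(i)}$ has integer coefficients of bit size $L=O(d_xd_y^3\sigma)$. After clearing denominators, the two factors of each product above also have bit size $O(L)$. The products in one round cost $\tilde O(d_xd_y^3L)$ bit operations, which also covers the square-free factorization. The total is $\tilde O(d_x^2d_y^4L)=\tilde O(d_x^3d_y^7\sigma)$. ∎
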